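# The price of margin in multiclass-binary reductions: black-box lower bounds for output codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An output code reduces a $k$-class problem to binary problems. We ask how small its error can be when the data lie in a ball of radius $R$, in any dimension, and each binary problem is linearly separable with margin $\gamma$. We use the black-box model: the decoder sees the binary outputs and knows only that each classifier has error at most $\bar\epsilon$ on each class it concerns.

For $\gamma\le R/\sqrt2$, we prove that every code with every decoder has worst-case error $\Omega(\min\{1,k^{2\gamma^2/R^2}\bar\epsilon\})$. When $R^2/(2\gamma^2)$ is a fixed integer, this is attained for suitably placed classes. For codes without don't care bits and any fixed $\gamma/R\le1/2$, the optimal exponent of $k$ is $1/\lfloor R^2/(4\gamma^2)\rfloor$. In particular, at margin $R/2$, One-vs-All is optimal up to a constant among such codes, while don't care bits reduce the best factor from $\Theta(k)$ to $\Theta(\sqrt k)$. Finally, we show that if the all-pairs exponent were optimal for every margin in $(R/2,R/\sqrt2]$, the kissing number in dimension $n$ would be at most $2^{0.293n+o(n)}$.

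## 1 Introduction

A common way to classify into $k$ classes is to train one binary classifier for each column of a matrix $M\in\{-1,0,+1\}^{k\times l}$. A zero entry is a "don't care" bit. Fakcharoenphol and Kijsirikul [7, Theorem 6] treat the classifiers as black boxes with errors $\epsilon_s$, and bound the multiclass error by

$$\frac2\Delta\max_i\sum_{s\in I_i}\epsilon_s. \tag{1}$$

Here $I_i$ is the set of nonzero positions of row $i$, and $\Delta$ is the least number of columns in which two rows have opposite nonzero entries.

Taken alone, (1) suggests that the number of classes is harmless, since a Hadamard code with uniform errors $\bar\epsilon$ gives at most $4\bar\epsilon$. But the binary problems must also be learnable. For perceptrons, [7] bounds the binary errors through the margins. The All-Pairs and One-vs-All codes can have margins independent of $k$, but for them (1) is of order $k\bar\epsilon$. How far can a better code, or a better decoder, reduce this factor without giving up the margin?

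The table gives our answer. For fixed $\gamma/R$, the least worst-case error over all codes, decoders and placements of the classes is $\Theta(\min\{1,k^\alpha\bar\epsilon\})$, with $\alpha$ as follows.

| Codes | Margin | Exponent $\alpha$ |
|---|---|---|
| without don't care bits | any $\gamma\le R/2$ | $1/\lfloor R^2/(4\gamma^2)\rfloor$ |
| general | $R^2/(2\gamma^2)$ a positive integer | $2\gamma^2/R^2$ |
| general | $R/\sqrt3<\gamma\le R/\sqrt2$ | $1$ |

The main result is the lower bound in the second line (Theorem 2). It holds with an absolute constant for all $\gamma\le R/\sqrt2$. Whenever $R^2/(4\gamma^2)$ is an integer, don't care bits therefore halve the optimal exponent.

The last open problem of [7] asks whether other constructions really improve on One-vs-All (see also [17]). Our bounds answer a black-box version of this question. At the margin $R/2$ of One-vs-All, an improvement by more than a constant requires don't care bits, and the best factor is then $\Theta(\sqrt k)$.

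Section 2 defines the model and replaces decoders by combinatorial covers. Section 3 proves the lower bounds, and Section 4 gives the constructions. Section 5 discusses the margins at which a gap remains.

### 1.1 Related work

Output codes are due to Dietterich and Bakiri [6], and don't care bits to Allwein, Schapire and Singer [1]. Bound (1) extends an argument of Guruswami and Sahai [9]. The manuscript [8] proves a lower bound for decoders that eliminate classes in rounds of pairwise comparisons.

Row weight and distance in ternary codes have been studied under the names of bipartite coverings [2, 12] and box codes [13]. The columns there are unrestricted, so the ratio in (1) can be constant. Daniely, Sabato and Shalev-Shwartz [5] show that random codes produce hard binary problems in low dimension. Our bounds concern every code and do not involve the dimension.

Packing and covering bounds in terms of VC dimension are known for total classes [10] and partial classes [3]. They measure distance relative to all $l$ columns, whereas (1) compares it with the weight of one row. The best exponent that we can obtain from standard margin arguments is $\gamma^2/R^2$ when its reciprocal is an integer (see Section 3.2). We know of no earlier determination of the optimal exponent.

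Several of our tools are borrowed. The weights in Lemma 1 have the form of the classical adversary bound of query complexity [14]. Lemma 2 is Plotkin's double counting, as used in [2], and the shrinking ball is a geometric form of the perceptron argument [15]. Positive definite kernels are a classical tool for packing bounds [11]. The random columns in Section 5 are the spherical filters of [4].

## 2 The black-box model

A *code* is a matrix $M\in\{-1,0,+1\}^{k\times l}$ with $k\ge2$ and $\Delta\ge1$. It is *dense* if it has no zeros. Let $S_{ij}$ be the set of columns in which rows $i$ and $j$ have opposite nonzero entries.

**Margins.** The code is *$(R,\gamma)$-separable* if there are points $x_1,\dots,x_k$ in a Euclidean ball of radius $R$, unit vectors $u_s$ and thresholds $b_s$ such that

$$M(i,s)\,(\langle u_s,x_i\rangle-b_s)\ge\gamma\qquad\text{for all } i \text{ and all } s\in I_i .$$

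We sometimes give each column its own margin $\gamma_s$. If every binary problem is separable with margin $\gamma$ on a data set in the ball, then one example from each class provides such points.

**Errors.** The classifiers produce a random vector $z\in\{-1,+1\}^l$. A distribution of $z$ is *admissible for class $i$* if

$$\Pr[z_s\ne M(i,s)]\le\epsilon_s\qquad\text{for all } s\in I_i .$$

This is the assumption used in the proof of (1). We take all $\epsilon_s>0$. In the *uniform case*, they all equal $\bar\epsilon$.

A *decoder* is any randomized map from $z$ to a class. It may depend on $M$ and on the $\epsilon_s$. Its error is its largest probability of missing $i$, over all classes $i$ and all distributions admissible for $i$. Let $\operatorname{err}(M,\epsilon)$ be the least error of a decoder.

The margin condition restricts the binary problems. Nothing is assumed about the trained classifiers beyond their error rates.

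We note that the $O(\log k)\bar\epsilon$ bounds of [7] for ADAG and Randomized-DDAG need a further assumption. Their proofs fix the opponents of the true class before its errors occur, as [8] makes explicit. Without that assumption, let a uniformly random wrong class $j$ win all its comparisons, and let the true class win its other comparisons. Each relevant classifier has error $1/(k-1)$, yet every elimination scheme returns $j$.

**Covers.** A *piece* $c$ consists of a column $s_c$, a weight $\nu_c\ge0$, and two sets

$$A_c\subseteq\{i:M(i,s_c)=+1\},\qquad B_c\subseteq\{i:M(i,s_c)=-1\}.$$

We write $c\ni i$ if $i\in A_c\cup B_c$. The piece *separates* two classes if one lies in $A_c$ and the other in $B_c$. A *cover* is a finite family of pieces in which every two classes are separated by total weight at least $1$. Define

$$\operatorname{cost}(M,\epsilon)=\min_{\text{covers}}\ \max_i\sum_{c\ni i}\nu_c\,\epsilon_{s_c}.$$

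Let $C(M)$ be the cost when all $\epsilon_s=1$. In the uniform case the cost is $C(M)\bar\epsilon$. Clearly $C(M)\ge1$. Taking each whole column with weight $1/\Delta$ shows that $C(M)\le\max_i|I_i|/\Delta$.

The next lemma says that, up to a constant, a decoder can improve on (1) only by reweighting columns and ignoring entries.

**Lemma 1.** *For every code,*

$$\tfrac13\min\{1,\operatorname{cost}(M,\epsilon)\}\le\operatorname{err}(M,\epsilon)\le2\operatorname{cost}(M,\epsilon).$$

*Proof.* The upper bound is the argument of [7, 9]. Take an optimal cover, and let $E_i(z)$ be the total weight of the pieces $c\ni i$ with $z_{s_c}\neq M(i,s_c)$. Since $E_i+E_j\ge1$ for $i\ne j$, at most one class has $E_i<1/2$. Output that class if it exists. Markov's inequality gives the bound.

For the lower bound, take a decoder with error $\delta<1/3$, and let $p_i(z)$ be its probability of answering $i$. Maximizing $\mathbf E[1-p_i(z)]$ over the distributions admissible for $i$ is a feasible linear program. By duality, there are numbers $g_i$ and $a_{is}\ge0$, for $s\in I_i$, such that

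$$1-p_i(z)\le g_i+\sum_{s\in I_i}a_{is}\mathbf 1[z_s\ne M(i,s)]\quad\text{for all } z,\qquad g_i+\sum_{s\in I_i}a_{is}\epsilon_s\le\delta .$$

A vector $z$ that agrees with row $i$ on $I_i$ shows that $g_i\ge0$. Hence $g_i\le\delta$ and $\sum_s a_{is}\epsilon_s\le\delta$.

Fix $i\neq j$. Choose $z$ to agree with the nonzero entries of both rows outside $S_{ij}$. On each $s\in S_{ij}$, let it agree with the row having the larger of $a_{is}$ and $a_{js}$. Since $p_i(z)+p_j(z)\le1$, adding the inequalities for $i$ and $j$ gives

$$\sum_{s\in S_{ij}}\min\{a_{is},a_{js}\}\ge1-2\delta. \tag{2}$$

For each column $s$, let $t_1<t_2<\cdots$ be the positive values among the $a_{is}$, and let $t_0=0$. For each $r\ge1$, form a piece from the rows with $a_{is}\ge t_r$, with weight $(t_r-t_{r-1})/(1-2\delta)$. By (2), these pieces form a cover. The pieces of column $s$ that contain $i$ have total weight $a_{is}/(1-2\delta)$. So the cost is at most $\delta/(1-2\delta)\le3\delta$. ∎

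## 3 The lower bounds

### 3.1 Codes without don't care bits

We start with two facts that hold for all codes.

**Lemma 2.** *For every set $P$ of $n\ge2$ classes, some column has at least $n/(2C(M))$ classes of $P$ on each of its two sides.*

*Proof.* In an optimal cover, let $a_c=|A_c\cap P|$ and $b_c=|B_c\cap P|$. Then

$$\sum_c\nu_ca_cb_c\ge\binom n2,\qquad\sum_c\nu_c(a_c+b_c)\le nC(M).$$

So some piece has $a_cb_c/(a_c+b_c)\ge(n-1)/(2C(M))$. For this piece $a_c,b_c\ge1$, and thus $b_c/(a_c+b_c)\le(n-1)/n$. It follows that $a_c\ge n/(2C(M))$. The same holds for $b_c$. ∎

**Fact 1.** *Let $u$ be a unit vector. If $\|x-o\|\le r$ and $\langle u,x-o\rangle\ge t\ge0$, then $\|x-(o+tu)\|^2\le r^2-t^2$.*

This follows by expanding the square.

**Theorem 1.** *Let $M$ be a dense $(R,\gamma)$-separable code, and let $m=\lfloor R^2/(4\gamma^2)\rfloor$. Then $k\le K\cdot C(M)^m$, where $K$ depends only on $\gamma/R$. Thus, for fixed $\gamma/R\le1/2$, every decoder has error $\Omega(\min\{1,k^{1/m}\bar\epsilon\})$ in the uniform case.*

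*Proof.* Since $4\gamma^2(m+1)>R^2$, we can choose $0<\eta\le\gamma$ with $(m+1)(2\gamma-\eta)^2>R^2$, where $\eta/R$ depends only on $\gamma/R$.

We maintain a set $P$ of classes and a ball, with centre $o$ and radius $r$, that contains their points. Initially $P=[k]$ and $r=R$. While $|P|\ge2$, take a column $s$ from Lemma 2. As the code is dense, this column splits $P$ into two nonempty sides. By symmetry, assume that the positive side is at least as large as the negative side.

Put $\tau=\langle u_s,o\rangle-b_s$. The positive side satisfies $\langle u_s,x_i-o\rangle\ge\gamma-\tau$, and the negative side satisfies $\langle-u_s,x_i-o\rangle\ge\gamma+\tau$. We apply Fact 1 in one of two ways.

1. If $\gamma-\tau\ge\eta$, keep the positive side. Then $|P|$ falls by a factor of at most $2$, and $r^2$ falls by $\eta^2$.
2. Otherwise $\gamma+\tau>2\gamma-\eta$, and we keep the negative side. Then $|P|$ falls by a factor of at most $2C(M)$, and $r^2$ falls by $(2\gamma-\eta)^2$.

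Since $P$ stays nonempty, $r^2$ stays nonnegative. So there are at most $R^2/\eta^2$ steps of the first kind and at most $m$ of the second. The process ends with $|P|=1$, and therefore

$$k\le2^{R^2/\eta^2}(2C(M))^m.$$

The error bound follows from Lemma 1. ∎

For $\gamma>R/2$ we have $m=0$, so the number of rows of a dense code is bounded in terms of $\gamma/R$.

### 3.2 General codes

With don't care bits, both sides of a column can be small, and the first kind of step above is no longer cheap. We instead treat all the columns at once, using the Gaussian kernel matrix of the points. The key step is to translate one side of a column across the margin. This enlarges every kernel value between the two sides and preserves those within each side.

**Lemma 3.** *Let $M$ be separable with column margins $\gamma_s$ in a ball of radius $R$, and let $\beta>0$. Suppose that some cover satisfies*

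$$\sum_{c\ni i}\nu_c\exp(-4\beta\gamma_{s_c}^2)\le\frac12\qquad\text{for every class } i. \tag{3}$$

*Then $k\le2\exp(2\beta R^2)$.*

*Proof.* The kernel $\kappa(x,y)=\exp(-\beta\|x-y\|^2)$ is positive definite on Euclidean space [18]. That is, $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ for some map $\phi$ into a Hilbert space.

Let $G$ be the $k\times k$ matrix with $G_{ij}=\kappa(x_i,x_j)$, and let $\lambda$ be its largest eigenvalue. The entries of $G$ are positive, so $\lambda$ has a nonnegative unit eigenvector $f$. The diagonal entries equal $1$. By the definition of a cover,

$$\lambda-1=\sum_{i\ne j}f_if_jG_{ij}\le\sum_c\nu_c\cdot2\sum_{i\in A_c}\sum_{j\in B_c}f_if_jG_{ij}. \tag{4}$$

Fix a piece with sides $A$ and $B$, and let $u$ and $\gamma$ be the normal and margin of its column. For $i\in A$ and $j\in B$ we have $\langle u,x_i-x_j\rangle\ge2\gamma$. Hence

$$\|x_i-x_j-2\gamma u\|^2=\|x_i-x_j\|^2-4\gamma\langle u,x_i-x_j\rangle+4\gamma^2\le\|x_i-x_j\|^2-4\gamma^2,$$

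which gives

$$G_{ij}\le e^{-4\beta\gamma^2}\kappa(x_i,\,x_j+2\gamma u).$$

Define

$$v_A=\sum_{i\in A}f_i\,\phi(x_i),\qquad v_B=\sum_{j\in B}f_j\,\phi(x_j+2\gamma u).$$

Since $\kappa$ is invariant under translation,

$$\|v_B\|^2=\sum_{j,j'\in B}f_jf_{j'}G_{jj'}\le\lambda\sum_{j\in B}f_j^2.$$

Likewise $\|v_A\|^2\le\lambda\sum_{i\in A}f_i^2$. Using $2\langle v_A,v_B\rangle\le\|v_A\|^2+\|v_B\|^2$, we obtain

$$2\sum_{i\in A}\sum_{j\in B}f_if_jG_{ij}\le2e^{-4\beta\gamma^2}\langle v_A,v_B\rangle\le\lambda e^{-4\beta\gamma^2}\sum_{i\in A\cup B}f_i^2.$$

We substitute this into (4) and apply (3):

$$\lambda-1\le\lambda\sum_if_i^2\sum_{c\ni i}\nu_c\exp(-4\beta\gamma_{s_c}^2)\le\frac\lambda2.$$

Thus $\lambda\le2$.

It remains to bound $\lambda$ from below. The average of $\|x_i-x_j\|^2$ over all $k^2$ ordered pairs is twice the mean squared distance to the centroid, so it is at most $2R^2$. The all-ones vector and Jensen's inequality give

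$$\lambda\ge\frac1k\sum_{i,j}G_{ij}\ge k\,e^{-2\beta R^2}.$$

Combining the two bounds on $\lambda$ proves the lemma. ∎

**Theorem 2.** *Every $(R,\gamma)$-separable code satisfies*

$$\frac{\max_i|I_i|}{\Delta}\ \ge\ C(M)\ \ge\ \frac12\left(\frac k2\right)^{2\gamma^2/R^2}.$$

*Thus, if $\gamma\le R/\sqrt2$, then in the uniform case every decoder has error at least*

$$\frac13\min\left\{1,\ \frac14\,k^{2\gamma^2/R^2}\,\bar\epsilon\right\}.$$

*Proof.* Choose $\beta>0$ with $e^{4\beta\gamma^2}=2C(M)$. An optimal cover then satisfies (3), so Lemma 3 gives $k\le2(2C(M))^{R^2/(2\gamma^2)}$. This is the first claim. The second follows from Lemma 1, since $2\gamma^2/R^2\le1$. ∎

**Comparison to previous bounds.** For any column, one side lies at distance at least $\gamma$ from the centre of the current ball, in the direction of the normal. Repeating Lemma 2 and Fact 1 on that side gives $k\le(2C(M))^{\lfloor R^2/\gamma^2\rfloor}$. This is what the perceptron argument yields. At $\gamma=R/2$ it gives a factor of order $k^{1/4}$, whereas Theorem 2 gives the correct order $k^{1/2}$.

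Lemma 3 also handles unequal margins. The perceptron bounds used in [7, 16] give column $s$ an error of order $R^2/(N\gamma_s^2)$ from $N$ examples, up to logarithmic factors. From error rates of this form, no code and decoder can give a guarantee of order $1/N$ with a constant independent of $k$.

**Theorem 3.** *Let $M$ be separable with column margins $\gamma_s$ in a ball of radius $R$, and let $\epsilon_s=R^2/(N\gamma_s^2)$. Then*

$$\operatorname{err}(M,\epsilon)\ge\frac13\min\left\{1,\frac{e\ln(k/2)}N\right\}.$$

*For every $k$, some such code has error $O((\log k)/N)$.*

*Proof.* Let $T=\operatorname{cost}(M,\epsilon)$ and $\beta=NT/(2eR^2)$. Since $e^{-t}\le1/(et)$ for $t>0$, an optimal cover satisfies

$$\sum_{c\ni i}\nu_c\exp(-4\beta\gamma_{s_c}^2)\le\frac N{4e\beta R^2}\sum_{c\ni i}\nu_c\epsilon_{s_c}\le\frac12.$$

Lemma 3 gives $k\le2e^{NT/e}$, and Lemma 1 gives the lower bound.

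For the upper bound, let $l=\lceil8\ln k\rceil$. By Hoeffding's inequality, a Hamming ball of radius $l/4$ contains at most an $e^{-l/8}$ fraction of $\{-1,+1\}^l$. A greedy choice therefore gives a dense code with $k$ rows and $\Delta\ge l/4$. Let $x_i$ be row $i$ multiplied by $R/\sqrt l$. Every column has margin $R/\sqrt l$, so $\epsilon_s=l/N$, and (1) is at most $8l/N$. ∎

## 4 The upper bounds

We write each class as a string of digits, and apply All-Pairs or One-vs-All to each digit.

**Theorem 4.** *For all integers $k\ge2$ and $d\ge1$, the following codes with $k$ rows exist.*

1. *An $(R,R/\sqrt{2d})$-separable code with $\max_i|I_i|\le d\,k^{1/d}$.*
2. *A dense $(R,R/\sqrt{4d})$-separable code with $\max_i|I_i|\le2d\,k^{1/d}$.*

*In the uniform case, each has a decoder with error at most $\bar\epsilon\max_i|I_i|$.*

*Proof.* Let $q=\lceil k^{1/d}\rceil$, and name the classes by distinct strings $a\in[q]^d$. Take orthonormal vectors $e_{p,v}$ for $p\in[d]$ and $v\in[q]$. Place class $a$ at

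$$x_a=\frac R{\sqrt d}\sum_{p=1}^de_{p,a_p},$$

which has norm $R$.

The first code has a column for each position $p$ and each pair $v<v'$. Its entry is $+1$ if $a_p=v$, $-1$ if $a_p=v'$, and $0$ otherwise. The normal $(e_{p,v}-e_{p,v'})/\sqrt2$ with threshold $0$ has margin $R/\sqrt{2d}$. Each row has $d(q-1)\le dk^{1/d}$ nonzero entries.

The second code has a column for each pair $(p,v)$. Its entry is $+1$ if $a_p=v$, and $-1$ otherwise. The normal $e_{p,v}$ with threshold $R/(2\sqrt d)$ has margin $R/(2\sqrt d)$. There are $dq\le2dk^{1/d}$ columns.

Both codes have $\Delta\ge1$, so at most one row agrees with $z$ on all its nonzero entries. The decoder outputs that row if it exists. It fails only if a classifier in $I_i$ errs, where $i$ is the true class. A union bound finishes the proof. ∎

Part 2 with $d=\lfloor R^2/(4\gamma^2)\rfloor$ matches Theorem 1 for every fixed $\gamma/R\le1/2$. If $d=R^2/(2\gamma^2)$ is an integer, part 1 matches the error bound of Theorem 2 within a factor of $12d$, for all $k$ and $\bar\epsilon$.

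## 5 The gaps

For general codes, the two bounds differ when $R^2/(2\gamma^2)$ is not an integer. Set $R=1$, and let $\gamma\le1/\sqrt2$. Let $C_k(\gamma)$ be the infimum of $C(M)$ over all $(1,\gamma)$-separable codes with $k$ rows, and define

$$\alpha(\gamma)=\liminf_{k\to\infty}\frac{\log C_k(\gamma)}{\log k}.$$

Theorems 2 and 4 give

$$2\gamma^2\le\alpha(\gamma)\le\frac1{\lfloor1/(2\gamma^2)\rfloor}.$$

The ratio of the two sides tends to $1$ as $\gamma\to0$. The dense case suggests that the right side might always be exact. We prove this on part of the first interval $(1/2,1/\sqrt2]$, where it says that All-Pairs is optimal up to a constant.

**Theorem 5.** *If $1/\sqrt3<\gamma\le1/\sqrt2$, every $(1,\gamma)$-separable code has $C(M)\ge k(3\gamma^2-1)/(4\gamma^2)$. Thus $\alpha(\gamma)=1$.*

*Proof.* Apply Lemma 2 to all the classes. By Fact 1, one side of the resulting column lies in a ball of squared radius $1-\gamma^2$. This side has $n\ge k/(2C(M))$ points. Any two of them are at distance at least $2\gamma$, because some column separates them. Averaging the squared distances gives

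$$\left(1-\frac1n\right)4\gamma^2\le2(1-\gamma^2).$$

Hence $n\le2\gamma^2/(3\gamma^2-1)$, and the bound on $C(M)$ follows. ∎

Extending Theorem 5 to the whole interval would have a strong consequence. The *kissing number* $\tau_n$ is the largest number of unit vectors in $\mathbb R^n$ with pairwise distances at least $1$. The Kabatiansky–Levenshtein bound [11] on $(\log_2\tau_n)/n$ is about $0.401$.

**Theorem 6.** *If $\alpha(\gamma)=1$ for all $\gamma\in(1/2,1/\sqrt2]$, then $\tau_n\le(3/2)^{n/2+o(n)}\le2^{0.293n+o(n)}$.*

*Proof.* Suppose that $\tau_n\ge a^n$ for some $a>\sqrt{3/2}$ and infinitely many $n$. Fix a small $\eta>0$, and let

$$\gamma=\frac1{2\sqrt{1-\eta^2}}>\frac12.$$

We show that $\alpha(\gamma)<1$. Below, $n$ is large in terms of $\eta$, and $O(\cdot)$ hides absolute constants.

We use the standard estimates for spherical caps and their intersections (see [4]). Let $u$ be a uniformly random unit vector in dimension $n+o(n)$. For a unit vector $x$ and fixed $t\in(0,1)$,

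$$\Pr[\langle u,x\rangle\ge t]=(1-t^2)^{n/2+o(n)}. \tag{5}$$

Uniformly over unit vectors $x,y$ with $\langle x,y\rangle\le\eta$,

$$\Pr[\langle u,x\rangle\ge\gamma,\ \langle u,y\rangle\le-\gamma]\ \ge\ p_2:=\left(1-\frac{2\gamma^2}{1-\eta}\right)^{n/2+o(n)}. \tag{6}$$

*Making close pairs rare.* Start from a kissing configuration of size $\tau_n$. To *zoom* at a unit vector $v$, keep only the points with $\langle v,x\rangle\ge\eta$. By Fact 1, they lie in a ball of radius $\sqrt{1-\eta^2}$. Move its centre to the origin, add one coordinate to lift the points to the sphere of that radius, and rescale to the unit sphere. All distances are multiplied by at least $(1-\eta^2)^{-1/2}$.

By (5) and averaging, some zoom keeps a $(1-\eta^2)^{n/2+o(n)}$ fraction of the points. Perform it. Then zoom at a point of the current set, for as long as some such zoom keeps at least an $e^{-\eta^3n}$ fraction.

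After $\lceil2/\eta^2\rceil$ zooms, at least $a^ne^{-O(\eta n)}\ge2$ points would remain, with pairwise distances above $2$. This is impossible on the unit sphere, so the process stops earlier. It leaves $k$ unit vectors in dimension at most $n+\lceil 2/\eta^2\rceil$, where

$$a^ne^{-O(\eta n)}\le k\le\tau_n\le3^n.$$

Their pairwise distances are at least $2\gamma$. Each has inner product at least $\eta$ with fewer than $e^{-\eta^3n}k$ others.

*Building the code.* Give each pair with $\langle x,y\rangle\ge\eta$ its own column, with weight $1$. The bisecting hyperplane has margin at least $\gamma$.

For the remaining pairs, draw $L$ independent random unit vectors $u$. Each defines a column whose entry is $+1$ if $\langle u,x\rangle\ge\gamma$, $-1$ if $\langle u,x\rangle\le-\gamma$, and $0$ otherwise. By (5), an entry is nonzero with probability $p_1=(1-\gamma^2)^{n/2+o(n)}$.

For large $L$, the law of large numbers and (6) give a choice with two properties. Each row is nonzero in at most $2Lp_1$ of these columns, and each remaining pair is separated by at least $Lp_2/2$ of them. Give each of these columns weight $2/(Lp_2)$.

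We have built a $(1,\gamma)$-separable code and a cover, which shows that

$$C(M)\le e^{-\eta^3n}k+\frac{4p_1}{p_2}\le e^{-\eta^3n}k+(3/2)^{n/2}e^{O(\eta n)}.$$

Since $a>\sqrt{3/2}$, the first term is the larger one if $\eta$ is small enough. As $k\le3^n$, we get $C(M)\le2k^{1-\eta^3/\ln3}$ for infinitely many $k$. Hence $\alpha(\gamma)<1$. ∎

## 6 Discussions and open problems

When only the binary error rates are known, a fixed ratio $\gamma/R$ forces the error factor to grow polynomially with the number of classes. No choice of code or decoder avoids this. We close with three questions.

1. What is $\alpha(\gamma)$ at the margins not settled here? By Theorem 6, proving $\alpha(\gamma)=1$ throughout $(1/2,1/\sqrt3]$ would give a very strong bound on kissing numbers.
2. For an integer $d=R^2/(2\gamma^2)$, the optimal $C(M)$ lies between $k^{1/d}/4$ and $dk^{1/d}$. Is a factor of order $d$ necessary when $k$ is large in terms of $d$?
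3. Our decoders see signs and know only error rates. What is the optimal trade-off for loss-based decoding, if the real-valued outputs of large-margin classifiers are available?
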